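# An Elementary Proof of the Sum Theorem for Regular Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

Verona and Verona proved that, in any Banach space, $T+S$ is maximal monotone when $T$ is a $\mathcal C_0$- or $\mathcal C_1$-regular maximal monotone operator, $S$ is a locally inf bounded maximal monotone operator with closed convex domain, and the two domains satisfy the corresponding constraint qualification. This note gives a short proof of their theorem, without the closure condition originally imposed in the $\mathcal C_1$ case. The main step is one application of the Hahn–Banach theorem. Fitzpatrick functions, conjugates and duality theorems of Attouch–Brezis type are not used.

## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and $B$, $B^*$ are their closed unit balls. The domain of an operator $A:X\rightrightarrows X^*$ is $D_A=\{x;\ A(x)\neq\emptyset\}$. A pair $(x,x^*)$ is *monotonically related* to $A$ if $\langle z^*-x^*,z-x\rangle\ge0$ for all $z\in D_A$ and $z^*\in A(z)$. Thus $A$ is *monotone* if every pair in its graph is monotonically related to it, and *maximal monotone* if, in addition, no other pair is.

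For a closed convex set $C$, the subdifferential $\partial I_C(z)$ of its indicator function is the normal cone $\{z^*;\ \langle z^*,c-z\rangle\le0\text{ for all }c\in C\}$ when $z\in C$, and is empty otherwise. We shall need the classical formula [3, Theorem 3(b)]

$$\partial I_{C\cap U}=\partial I_C+\partial I_U\quad\text{if $C$, $U$ are closed and convex and } C\cap\operatorname{int}(U)\neq\emptyset. \tag{1.1}$$

For a monotone operator $A$, put

$$L(x,x^*,A)=\max\left\{0,\ \sup\left\{\frac{\langle z^*-x^*,x-z\rangle}{\|x-z\|};\ z\ne x,\ z^*\in A(z)\right\}\right\},$$

$$M(x,x^*,A)=\inf\{\|u^*-x^*\|;\ u^*\in A(x)\},$$

where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. These are the numbers studied by Verona and Verona in [6] and [7].

Given a monotone operator $T$, a closed convex set $C$ belongs to $\mathcal C_0(T)$ if $D_T\cap\operatorname{int}(C)\ne\emptyset$. It belongs to $\mathcal C_1(T)$ if the cone

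$$\bigcup_{\lambda>0}\lambda(\operatorname{co}(D_T)-C) \tag{1.2}$$

equals the closed linear span of $D_T-C$. The cone lies between $D_T-C$ and its linear span, so this says exactly that (1.2) is a closed subspace. For $C\in\mathcal C_0(T)$ the cone is $X$.

**Definition 1.1 ([7]).** For $i\in\{0,1\}$, a maximal monotone operator $T$ is *$\mathcal C_i$-regular* if, for every $C\in\mathcal C_i(T)$, the operator $A=T+\partial I_C$ satisfies $L(\cdot,\cdot,A)=M(\cdot,\cdot,A)$ on $X\times X^*$.

We use only two immediate consequences of this equality:

(i) *If $L(x,0,A)<+\infty$, then $x\in D_A$.*

(ii) *If $(x,x^*)$ is monotonically related to $A$, then $x^*$ is in the norm closure of $A(x)$.*

By Rockafellar's theorem [4], two maximal monotone operators $T$ and $S$ on a reflexive space have a maximal monotone sum if $D_T\cap\operatorname{int}(D_S)\neq\emptyset$. Recent preprints of Yang [13] and Boţ [2] give counterexamples in nonreflexive spaces, the latter with $S=\partial I_C$ for a half-space $C$. The main result of [7], Theorem 2.8, holds in every Banach space. It asserts that $T+S$ is maximal monotone if $T$ is $\mathcal C_i$-regular, $S$ is maximal monotone and locally inf bounded (Definition 2.3 below), $D_S\in\mathcal C_i(T)$ and, when $i=1$,

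$$\overline{\operatorname{co}(D_T)\cap D_S}=\overline{D_T}\cap D_S. \tag{1.3}$$

The two earlier proofs closest to ours both begin by localizing near a segment, in order to show that a pair monotonically related to $T+S$ has its first coordinate in $D_T\cap D_S$. They continue as follows.

(a) The original proof [7] shows that the values of $T+S$ are weak\* closed, using a boundedness theorem for pairs of operators and the Krein–Šmulian theorem. It then takes a separating direction, proves that it is tangent to $\overline{D_T}\cap D_S$, and makes a second localization in a thin cone around it.

(b) In [9, Theorem 2.14] the same authors prove a more general statement, free of (1.3), by appealing at this point to Voisei's maximality criterion ([11, Theorem 3.4 and Corollary 5.6]; see also [5, Theorem 24.1]). The remaining work lies in that criterion. Its proof in [11] uses Fitzpatrick functions and their conjugates, a characterization of maximality by representability, and a duality theorem of Attouch–Brezis type on a product space.

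Yao's related sum theorem [14] rests on the same criterion. A later paper [10] treats the sum theorem for $\mathcal C_0$-maximal operators, building on ideas of its authors and of Yao. We know it only through its abstract and keywords, so our comparison is with (a) and (b).

The purpose of this note is to prove the theorem with a single localization and without the machinery in (a) or (b). After localization $S$ has a bounded selection, and the Hahn–Banach theorem in $X$ then splits a monotonically related pair directly into two such pairs, one for each summand (Lemma 2.1). All that remains is to remove a norm closure, for which the uniform boundedness principle suffices (Lemma 2.2). Apart from these two classical theorems, we use only Alaoglu's theorem and (1.1).

## 2. The sum theorem

Our first lemma is the new step. Applying the sublinear form of the Hahn–Banach theorem to monotone operators is in the spirit of Simons [5]. The passage from $u$ to $tu$ in the proof is an elementary counterpart of the first order condition in [11, Theorem 3.4].

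**Lemma 2.1.** *Let $A,S:X\rightrightarrows X^*$ be monotone and let $m\geq0$. Suppose that*

(a) *$S(z)\cap mB^*\ne\emptyset$ for every $z\in D_A$;*

(b) *$x\in D_A$ whenever $L(x,0,A)<+\infty$;*

(c) *$(0,0)$ is monotonically related to $A+S$.*

*Then there is $y^*\in mB^*$ such that $(0,y^*)$ is monotonically related to $S$ and $(0,-y^*)$ is monotonically related to $A$.*

**Proof.** Let $G$ be the set of triples $(z,s^*,w^*)$ with $s^*\in S(z)\cap mB^*$ and $w^*-s^*\in A(z)$. By (c), $\langle w^*,z\rangle\ge0$ on $G$. Let $P$ be the set of all $(v,r)\in X\times\mathbb R$ for which there exist $u\in X$ and $k\ge0$ such that

$$\langle s^*,v\rangle+\langle w^*,u\rangle\le r+k\big(\|z\|+\langle w^*,z\rangle\big)\quad\text{for all }(z,s^*,w^*)\in G. \tag{2.1}$$

The set $P$ is stable under addition and under multiplication by positive numbers. It contains $(v,m\|v\|)$ for every $v$ (take $u=0$, $k=0$). If $b^*\in S(b)$ and $a^*\in A(a)$, monotonicity gives, on $G$,

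$$\begin{aligned}\langle s^*,b\rangle&\le\langle b^*,b\rangle+\langle s^*-b^*,z\rangle,\\ \langle s^*,-a\rangle+\langle w^*,a\rangle&\le\langle a^*,a\rangle-\langle s^*+a^*,z\rangle+\langle w^*,z\rangle .\end{aligned}$$

Taking $u=0$, $k=m+\|b^*\|$ in the first case and $u=a$, $k=1+m+\|a^*\|$ in the second, we see that

$$(b,\langle b^*,b\rangle)\in P\quad\text{and}\quad(-a,\langle a^*,a\rangle)\in P. \tag{2.2}$$

We claim that $(0,r)\in P$ implies $r\ge0$. Suppose instead that (2.1) holds with $v=0$ and $r<0$. Choose $t>0$ with $tk\le1$ and $r+tk\|u\|<0$, and put $x=tu$. Multiplying (2.1) by $t$ and subtracting $\langle w^*,z\rangle$, we obtain, on $G$,

$$\langle w^*,x-z\rangle\le tr+tk\|z\|\le t(r+k\|x\|)+\|x-z\|<\|x-z\|. \tag{2.3}$$

By (a), every $z^*\in A(z)$ equals $w^*-s^*$ for some $(z,s^*,w^*)\in G$. Hence $L(x,0,A)\le1+m$, and $x\in D_A$ by (b). But then $G$ contains a triple with $z=x$, for which (2.3) reads $0<0$. The claim follows.

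Now let $q(v)=\inf\{r;\ (v,r)\in P\}$. If $(v,r)\in P$, adding $(-v,m\|v\|)$ and using the claim gives $r\ge-m\|v\|$. So $|q(v)|\le m\|v\|$, and $q$ is a finite sublinear functional. The Hahn–Banach theorem provides a linear functional $y^*\le q$, which therefore belongs to $mB^*$. By (2.2),

$$\langle b^*-y^*,b\rangle\ge0\quad\text{and}\quad\langle a^*+y^*,a\rangle\ge0$$

whenever $b^*\in S(b)$ and $a^*\in A(a)$. □

The second lemma takes the place of the weak\* closedness result [7, Corollary 2.3]. Only norm limits occur here, so the familiar uniform boundedness argument (compare [1]) is enough.

**Lemma 2.2.** *Let $T,S:X\rightrightarrows X^*$ be maximal monotone and suppose that $Y=\bigcup_{\lambda>0}\lambda(\operatorname{co}(D_T)-\operatorname{co}(D_S))$ is a closed subspace. If $0$ is in the norm closure of $T(0)+S(0)$, then $0\in T(0)+S(0)$.*

**Proof.** Take $t_n^*\in T(0)$ and $s_n^*\in S(0)$ with $\|t_n^*+s_n^*\|\to0$. Both domains contain $0$, so both lie in $Y$. For $a^*\in T(a)$ and $b^*\in S(b)$, monotonicity gives

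$$\langle t_n^*,a\rangle\le\langle a^*,a\rangle,\qquad\langle t_n^*,-b\rangle\le\langle b^*,b\rangle-\langle t_n^*+s_n^*,b\rangle. \tag{2.4}$$

Thus the convex cone $\{v;\ \sup_n\langle t_n^*,v\rangle<+\infty\}$ contains $D_T$ and $-D_S$, and hence $Y$. As $Y=-Y$, the sequence $(t_n^*)$ is pointwise bounded on the Banach space $Y$.

By the uniform boundedness principle and Alaoglu's theorem, the restrictions $t_n^*|_Y$ have a weak\* cluster point in $Y^*$. Extend it to $t^*\in X^*$. Then (2.4) yields $\langle t^*,a\rangle\le\langle a^*,a\rangle$ and $\langle -t^*,b\rangle\le\langle b^*,b\rangle$. By maximality, $t^*\in T(0)$ and $-t^*\in S(0)$. □

The hypothesis on $S$ in the theorem is the following.

**Definition 2.3 ([7]).** An operator $S$ is *locally inf bounded* if each point of $D_S$ has a neighborhood $V$ such that, for some $m>0$, $S(z)\cap mB^*\neq\emptyset$ for all $z\in V\cap D_S$.

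**Theorem 2.4.** *Let $i\in\{0,1\}$ and let $T,S:X\rightrightarrows X^*$ be maximal monotone. If $T$ is $\mathcal C_i$-regular, $S$ is locally inf bounded and $D_S\in\mathcal C_i(T)$, then $T+S$ is maximal monotone.*

**Proof.** The sum is monotone. Let $(x,x^*)$ be monotonically related to it. Replacing $T$ by $T(\cdot+x)-x^*$ and $S$ by $S(\cdot+x)$ preserves the hypotheses, so we may assume that $(x,x^*)=(0,0)$. We must show that $0\in T(0)+S(0)$.

If $i=0$, choose $x_0\in D_T\cap\operatorname{int}(D_S)$. If $i=1$, choose $x_0\in\operatorname{co}(D_T)\cap D_S$, which is possible because the cone (1.2) for $C=D_S$ contains $0$. Since $D_S$ is closed, points outside $D_S$ also have neighborhoods as in Definition 2.3. Covering the segment $[0,x_0]$ by finitely many open neighborhoods of this kind, we find $\delta,m>0$ such that the closed convex sets

$$U=[0,x_0]+\delta B,\qquad K=D_S\cap U$$

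satisfy

$$S(z)\cap mB^*\ne\emptyset\quad\text{for all }z\in K. \tag{2.5}$$

Moreover, $K\in\mathcal C_i(T)$. For $i=0$ this holds because $x_0\in D_T\cap\operatorname{int}(K)$. For $i=1$, let $a\in\operatorname{co}(D_T)$ and $b\in D_S$. For small $t>0$,

$$t(a-b)=\big(x_0+t(a-x_0)\big)-\big(x_0+t(b-x_0)\big)\in\operatorname{co}(D_T)-K,$$

so the cone (1.2) is the same for $K$ as for $D_S$. In both cases, therefore, $A=T+\partial I_K$ has properties (i) and (ii) of the introduction.

The operator $S+\partial I_{D_S}$ is a monotone extension of $S$, so it equals $S$. Since $x_0\in D_S\cap\operatorname{int}(U)$, formula (1.1) gives

$$A+S=T+S+\partial I_{D_S}+\partial I_U=T+S+\partial I_U.$$

Now $0\in\operatorname{int}(U)$, so $\langle z^*,z\rangle\geq0$ for $z^*\in\partial I_U(z)$, and $\partial I_U(0)=\{0\}$. Consequently $(0,0)$ is monotonically related to $A+S$, and

$$A(0)+S(0)=T(0)+S(0). \tag{2.6}$$

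In view of (2.5) and (i), Lemma 2.1 applies to $A$ and $S$. Let $y^*$ be the functional it provides. Then $y^*\in S(0)$ because $S$ is maximal, and $-y^*$ is in the norm closure of $A(0)$ by (ii). By (2.6), $0$ is in the norm closure of $T(0)+S(0)$. Since $D_S$ is convex and belongs to $\mathcal C_i(T)\subseteq\mathcal C_1(T)$, Lemma 2.2 gives $0\in T(0)+S(0)$. □

**Remark 2.5.** The localization in this proof is not new. Intersecting $D_S$ with a convex set around a segment, and absorbing $\partial I_{D_S}$ into $S$, comes from Claim I in the proof of [7, Theorem 2.8]. The verification that $K\in\mathcal C_1(T)$ follows [9, Lemma 2.10]. Neighborhoods of the form $[0,x_0]+\delta B$ are used in [14] and [12].

When $S$ has a bounded selection on all of $D_T$, Lemma 2.1 alone gives a sum theorem. The case in which $S$ has bounded range was derived from Voisei's criterion in [8, Theorem 1] and [9, Theorem 2.3].

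**Corollary 2.6.** *Let $T,S:X\rightrightarrows X^*$ be maximal monotone. Suppose that $L(x,0,T)<+\infty$ implies $x\in D_T$, and that there is $m\ge0$ with $S(z)\cap mB^*\ne\emptyset$ for all $z\in D_T$. Then $T+S$ is maximal monotone.*

**Proof.** Finiteness of $L(x,x^*,T)$ does not depend on $x^*$, so the hypotheses survive the translations used above. It is thus enough to consider the case in which the monotonically related pair is $(0,0)$. Lemma 2.1 with $A=T$, together with maximality, gives $y^*\in S(0)$ and $-y^*\in T(0)$. □
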